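\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\osc}{osc}

\title{Next-token prediction can learn a grammar\\ beyond the range of measurable correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a language model use a part of its context whose correlations with the next token are too weak to be measured from the training set? Cagnetta and Wyart conjectured that it cannot. For the Random Hierarchy Model, a context-free grammar with $v$ symbols and $m$ random rules per symbol, their theory predicts that reaching depth $\ell$ takes about $vm^{2\ell-1}$ examples. We prove that gradient descent on the last-token cross-entropy can cross this barrier. We study a deep convolutional network with discrete hidden units, which scores candidate tokens using a periodically refreshed copy of its own filters. With all layers trained together, from any bounded initialisation, it approaches the optimal loss and parses every sentence exactly after $(vt)^C$ examples. Here $t$ is the context length, and $C$ depends only on the branching factor and the density of the rules. The exponent of the scaling law therefore stays bounded away from zero as $m$ grows, whereas the correlation theory predicts that it vanishes. The proof relies on minimal pairs of sentences in place of correlations, and also covers grammars whose tokens are pairwise independent.
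\end{abstract}

\section{Introduction}

A theory of language acquisition should say which statistics reveal the structure of a language and how much data it takes to exploit them. Cagnetta and Wyart~\cite{cw} proposed an answer for next-token prediction. Token-token correlations decay with distance as $t^{-\beta}$, while $P$ examples determine them up to an error of order $P^{-1/2}$. They conjectured that a trained model is consequently confined to an \emph{effective context window} of size $t^*(P)\sim P^{1/(2\beta)}$. This picture agrees with experiments on synthetic grammars and on text, and it has since been used to predict the exponents of neural scaling laws~\cite{crgw}.

Their test case is the Random Hierarchy Model (RHM)~\cite{rhm}. With $v$ symbols and $m$ rules per symbol, the predicted cost of learning $\ell$ levels is $vm^{2\ell-1}$ examples, or $vm^{\ell+1}$ with weight sharing~\cite{cw,cfsw}. Clustering the hidden variables directly needs only about $vm^3$ examples, and the difference has been attributed to the use of tokens as prediction targets~\cite{kfw}. This leaves two questions. Does gradient descent on a next-token loss provably acquire the grammar? If so, must it pay a factor of $m$ for every level? We answer yes to the first and no to the second.

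\subsection{Our contributions}

We analyse a deep convolutional network whose hidden units take discrete values. Its only prediction target is the last token. Its regularisers are minimised by filters that carry no information, so learning is driven by the cross-entropy.
\begin{itemize}
\item We show that every approximate local minimum of the training objective parses one level more than the stored copy used to score candidates (Theorem~\ref{thm:landscape}). This holds whatever gradients are sent down by the layers that have not yet learnt.
\item We deduce that noisy stochastic gradient descent (SGD) learns every uniform, unambiguous, fixed-tree grammar with enough \emph{minimal pairs}, with polynomial time and data (Theorem~\ref{thm:sgd}). No assumption is made on correlations.
\item On the RHM, a context of length $t$ is exploited after $(vt)^C$ examples, with $C$ independent of the vocabulary size and the depth (Corollary~\ref{cor:rhm}). This disproves $t^*\sim P^{1/(2\beta)}$ as a general law for models trained on next-token prediction.
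\item The same network learns a grammar whose token-token correlations all vanish (Corollary~\ref{cor:zero}).
\end{itemize}

\subsection{Additional related works}

Provable learning of fixed-tree generative models goes back to~\cite{mossel,malach}. The closest guarantee for gradient training on the RHM is that of Ren et al.~\cite{ren}. They train a convolutional network one layer at a time, using class labels and $m^{(1+o(1))L}$ examples at depth $L$. Korchinski et al.~\cite{kfw} prove their $\widetilde O(vm^3)$ bound for an explicit clustering algorithm, under balance and separation assumptions. They also observe it empirically in networks that predict their own hidden variables. That bound is smaller than ours, but it does not concern a token-level loss. Like their teacher network, our stored copy lets each learnt level help with the next. Other guarantees for deep hierarchical targets use different data models~\cite{allenzhu,rwl}. For tree tensor networks, a qualitatively benign landscape does not by itself imply efficient learning~\cite{furman}.

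The ingredients of our network are known. Its layers are convolutional arithmetic circuits~\cite{cohen}. The regularisers are a load-balancing penalty~\cite{shazeer}, a quadratic version of the confidence penalty~\cite{pereyra} and a logarithmic barrier for softmax parameters~\cite{agarwal}. Encoding candidates with a lagged copy follows~\cite{moco}. The instability behind our proof is related to cluster splitting in deterministic annealing~\cite{rose}. Distinguishing symbols by the contexts that accept them is the principle of distributional grammar learning~\cite{clark}.

\section{Notation and setup}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\cS(\cdot\mid\cdot)$ for conditional entropy. A sentence has $d$ tokens in $[v]$, $v\ge2$, and its last token is $Y$.

\subsection{Hierarchical generative models}

A \emph{grammar} of depth $L\ge2$ and branching factor $s\ge2$ consists of maps
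\[
T_k:[v]^s\to[v]\cup\{\bot\},\qquad k=1,\dots,L,
\]
under which every symbol has exactly $m$ preimages, its \emph{rules}. Tuples sent to $\bot$ are ungrammatical. A sentence is generated by drawing a level-$L$ symbol from some distribution, then repeatedly replacing every symbol with one of its rules, chosen uniformly and independently. This gives $d=s^L$ tokens. A level-$k$ \emph{constituent} is a string generated by a level-$k$ symbol, and the string determines that symbol.

In the RHM, the root is uniform and the maps $T_k$ are independent and uniformly random. The density of the rules is $f=m/v^{s-1}$.

The last $s^\ell$ tokens of a sentence are themselves generated by a grammar of depth $\ell$. Let $\cS_\ell$ be the entropy of $Y$ given the preceding $s^\ell-1$ tokens. These optimal losses are the steps of the learning curves of~\cite{cw}.

\paragraph{Minimal pairs.} For $k=1,\dots,L-1$, split the last $s^{k+1}$ tokens as $(\bm U_k,\bm W_k,Y)$, where $\bm U_k$ is the first level-$k$ constituent. Let $A_k$ be its symbol. The blocks $\bm U_1,\dots,\bm U_{L-1}$ are disjoint. We say that $(\bm w,y)$ \emph{fits} a symbol $a$ if it consists of $s-1$ level-$k$ constituents whose symbols, placed after $a$, form a rule of $T_{k+1}$. We say that $\bm w$ fits $a$ if $(\bm w,y)$ does for some $y$.

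\begin{definition}\label{def:regular}
A grammar is \emph{$\kappa$-regular} if every symbol has probability at least $\kappa$ at every node, and for all $k$ and all $a\ne b$,
\begin{equation}\label{eq:pairs}
\PP\{A_k=b,\ \ \bm W_k\text{ fits }a,\ \ (\bm W_k,Y)\text{ does not fit }a\}\ge\kappa .
\end{equation}
\end{definition}

On this event, replacing $b$ with $a$ makes the window ungrammatical, and changing the last token repairs it. An everyday analogue is the pair \emph{the dogs bark}, \emph{the dog barks}.

\subsection{Architecture}

\paragraph{Filters.} The network has $L-1$ layers with filter size and stride $s$. The level-$0$ \emph{codes} are the tokens. A level-$k$ node $u$ reads the tuple $\bm I_u$ of its children's codes and draws a code $Z_u\in[H]$ from a trainable distribution $K_k(\cdot|\bm I_u)$. The filter $K_k$ is shared across positions. No sampling is needed in practice, since the law $h_u$ of $Z_u$ given the tokens obeys the forward pass
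\begin{equation}\label{eq:forward}
h_u(z)=\sum_{\bm i}K_k(z|\bm i)\,h_{u_1}(i_1)\cdots h_{u_s}(i_s),
\end{equation}
where $u_1,\dots,u_s$ are the children of $u$. We apply the filters to each block $\bm U_k$ and call its top code $Z_k$.

\paragraph{Hard codes.} Taking the most likely code at every node, with a fixed tie-breaking rule, gives deterministic \emph{hard codes}. Filters \emph{parse up to level $j$} if, for each $k\le j$, some map from codes to symbols sends the hard code of every level-$k$ constituent to its symbol. All filters parse up to level $0$.

\paragraph{Readout.} To score a candidate $y$, a stored copy of the filters computes the hard codes of the string $(\bm W_k,y)$. At each level $0,\dots,k-1$, take the one-hot encoding of the tuple formed by the last $s(s-1)$ hard codes. Concatenating these $k$ vectors gives $\phi_k(\bm W_k,y)$. With trainable vectors $B_k[z]$, set
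\begin{equation}
p_k(y|z,\bm w)\propto\exp\langle B_k[z],\phi_k(\bm w,y)\rangle,
\qquad
\cL_k=\EE\left[-\log p_k(Y|Z_k,\bm W_k)\right].
\end{equation}
Thus $\cL_k\ge\cS_{k+1}$ is the test cross-entropy with $s^{k+1}-1$ tokens of context. Averaging $p_k$ over $Z_k$ gives a deterministic predictor whose loss is no larger.

\subsection{Training}

One integer $M$ sets all the scales. With $M_0(s)$ a sufficiently large constant, take
\begin{equation}\label{eq:scales}
M\ge\max\{d^4,\,1/\kappa,\,M_0(s)\},\qquad H=M^{40},\qquad \lambda=H^{-10s^2},\qquad \Lambda=4\log(1/\lambda).
\end{equation}
The parameters $\theta$ are logits, grouped into softmax \emph{rows}, and $\pi$ denotes the vector of all the resulting probabilities. Each $K_k(\cdot|\bm i)$ is a row. Each entry of $B_k[z]$ equals $\Lambda(\pi_+-\pi_-)$ for a row of size two.

Let $n_k$ be the number of level-$k$ nodes in the blocks. Let $\PP_k$ be the joint law of the symbol $A$, the input $\bm I$ and the code $Z$ at a uniformly chosen such node. The \emph{load} of a code is $\bar h_k(z)=\PP_k\{Z=z\}$. The objective is
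\begin{equation}\label{eq:objective}
\Phi=F-\lambda\sum_i\log\pi_i,\qquad
F=\sum_{k=1}^{L-1}\Big(\cL_k+n_kMH\,\|\bar h_k\|^2+\tfrac12n_k\sqrt H\;\EE_k\|K_k(\cdot|\bm I)\|^2\Big).
\end{equation}
Backpropagation through~\eqref{eq:forward} on two independent sentences gives an unbiased estimate of $\nabla\Phi$. The second sentence is needed only for $\|\bar h_k\|^2$. We call $\theta$ \emph{stable} if
\begin{equation}\label{eq:stable}
\|\nabla\Phi(\theta)\|\le\lambda^2\qquad\text{and}\qquad\nabla^2\Phi(\theta)\succeq-\lambda\,\mathrm{Id}.
\end{equation}

An \emph{epoch} begins by storing a copy of the current filters. It then runs online SGD on all of $\theta$, with one learning rate and added isotropic Gaussian noise, until a test on held-out data certifies~\eqref{eq:stable}. All epochs follow the same procedure.

\section{Self-supervised learning from minimal pairs}\label{sec:main}

\begin{theorem}[Stable points parse]\label{thm:landscape}
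Consider a $\kappa$-regular grammar and the scales~\eqref{eq:scales}. Suppose that the stored copy parses up to level $j-1$, where $1\le j\le L-1$. Then, at every stable point:
\begin{enumerate}
\item[(a)] the filters parse up to level $j$;
\item[(b)] $\cL_k\le\cS_{k+1}+1/M$ for every $k\le j$;
\item[(c)] for $k\le j$, any two level-$k$ constituents with the same symbol have activations $h_u$ within $1/M$ in $\ell_1$ distance.
\end{enumerate}
\end{theorem}

Part (c) is the invariance to synonyms that~\cite{cw} observed in trained networks.

\begin{theorem}[Polynomial sample complexity]\label{thm:sgd}
There is a constant $C(s)$ such that the following holds for every $\kappa$-regular grammar, with the scales~\eqref{eq:scales} and a suitable learning rate and noise level. Start from any logits bounded in absolute value by $M$. With probability at least $1-1/M$, the first $L-1$ epochs use at most $M^{C(s)}$ sentences and arithmetic operations, and the resulting network satisfies (a)--(c) with $j=L-1$.

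If also $M\ge2\kappa^{-4}$, its loss $\cL_{L-1}$ is strictly smaller than that of every predictor that ignores the first $d/s$ tokens.
\end{theorem}

The proofs are in Appendices~\ref{app:stable}--\ref{app:sgd}. They rest on three observations.

\paragraph{Upper layers act through the hidden symbol.} Given the symbol at a node, its subtree is independent of the rest of the sentence. Once the lower layers parse, synonymous inputs therefore receive almost the same signal from above, even if the upper layers compute nonsense. The confidence penalty then gives them almost the same distribution of codes. Load balancing spreads this distribution over many codes.

\paragraph{A code that confuses symbols is unstable.} Suppose that a code $z$ mostly represents $a$, but also receives mass $\rho$ from inputs that represent other symbols. Increase this minority share at constant load. Since the displaced mass is spread widely, the curvature in this direction is of order $\rho/\sqrt H$, up to powers of $M$. At the same time, raise the scores that $z$ gives to candidates that do not fit $a$. Minimal pairs make the mixed derivative of order $-\rho$. For large $H$, the two moves combine into a direction of negative curvature.

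\paragraph{Errors are not amplified.} An argument that lost a power of $v$ at each level would bring back the cost $m^{\Theta(L)}$. Here, candidates that do not fit $a$ never occur after $a$, so the curvature along their scores is only as large as the impurity of $z$. The instability then persists until the new errors are smaller than the inherited ones. As a result, the error grows by a factor of at most $2s$ per level.

\section{Training set size and effective context window}\label{sec:window}

The RHM is $\kappa$-regular with $1/\kappa$ polynomial in $v$ and in the window length (Appendix~\ref{app:rhm}). This gives the following.

\begin{corollary}[Learning the RHM]\label{cor:rhm}
Fix $s\ge2$ and $f_0\in(0,1/2]$. There are constants $c,C,\alpha>0$, depending only on $s$ and $f_0$, with the following property. Let $f_0\le f\le1-f_0$, let $v$ be large enough and let $L\le e^{cv}$. With probability at least $1-C/v$ over the RHM, each of the following training runs succeeds with probability at least $1-1/v$.
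\begin{enumerate}
\item[(a)] For $2\le\ell\le L$ and $t=s^\ell$, training on $(vt)^C$ windows of length $t$ gives a loss that is strictly below $\cS_{\ell-1}$ and at most $\cS_\ell+1/(vt)$.
\item[(b)] For $P\ge v^C$, training on $P$ windows of a suitable length gives a loss of at most $\cS_L+v^4P^{-\alpha}$.
\end{enumerate}
\end{corollary}

\paragraph{Comparison with the conjecture.} A loss below $\cS_{\ell-1}$ can only be reached by using tokens at distance $s^{\ell-1}$ or more. According to~\cite{cw}, their correlations with the last token emerge from the sampling noise at $P\approx vm^{2\ell-1}$. Our bound is $v^Cs^{C\ell}$. For any fixed $\ell>C$, its ratio to both $vm^{2\ell-1}$ and $vm^{\ell+1}$ tends to zero as $v\to\infty$, which is the limit considered in~\cite{cw}.

Equivalently, the usable window grows at least as $P^{1/C}/v$. The conjectured exponent $1/(2\beta)=\log s/(2\log m)$ tends to zero as $v$ grows. So does the predicted exponent of the scaling law, $\log(1/f)/(2\log m)$, whereas $\alpha$ in part (b) does not depend on $v$.

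\paragraph{A language without correlations.} The discrepancy can be made complete. Take $s=3$, symbols in $\mathbb Z_v$ with $v\ge3$, a uniform root, and at every level
\begin{equation}\label{eq:zero}
T(a_1,a_2,a_3)=\begin{cases}a_1+a_3&\text{if }a_1+a_2+a_3\ne0,\\ \bot&\text{otherwise.}\end{cases}
\end{equation}

\begin{corollary}\label{cor:zero}
In the grammar~\eqref{eq:zero}, the strings below any two nodes with disjoint subtrees are independent. In particular, all correlations between distinct tokens vanish. Nevertheless, all the conclusions of Theorem~\ref{thm:sgd} hold with $(vd)^{O(1)}$ sentences.
\end{corollary}

\begin{proof}
A uniform symbol produces a uniform grammatical triple, in which any two entries are independent and uniform. Hence every node is uniform. Applying this at the lowest common ancestor of two nodes gives their independence.

Given its parent, a rule is specified by its first entry and its nonzero sum, which are independent and uniform. So $A_k$ and the sums $\sigma_1,\dots,\sigma_{k+1}$ of the rules above $Y$ are independent. Suppose that $A_k=b$, that $\sigma_{k+1}=b-a$, and that $\sigma_i\ne-1$ for all $i\le k$. Then $(\bm W_k,Y)$ does not fit $a$. Adding $1$ to $Y$ adds $1$ to each of these sums, so $(\bm W_k,Y+1)$ fits $a$. This event has probability at least $2^{-k}/v^2$, and the grammar is $2^{-L}v^{-2}$-regular.
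\end{proof}

\section{Conclusions}

We proved that a deep network trained by gradient descent to predict the last token can acquire a hierarchical grammar from a number of examples that is polynomial jointly in the vocabulary size and the context length. Its guarantee is governed by the frequency of minimal pairs, which can be far larger than the correlations at the same distance. The relation between correlations and effective context window is therefore not implied by the data and the token-level loss alone. Where it holds, it also reflects the architecture and the way it is trained.

\textbf{Limitations.} Our network is stylised. It knows the shape of the tree, uses lookup tables as filters, and is trained on windows of every depth. No gradient flows through the stored copy, and the guarantee advances by one level per epoch. The exponents are very large and have not been optimised, so the comparison with $vm^{2\ell-1}$ is asymptotic. In particular, our results do not contradict the experiments of~\cite{cw,crgw}, and the conjecture may hold for standard transformers. Finally, the proof uses unambiguous, equiprobable rules and the exact exclusion of ungrammatical strings. Noisy and ambiguous languages remain open.

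\begin{thebibliography}{99}\small
\bibitem{cw} F. Cagnetta and M. Wyart. Towards a theory of how the structure of language is acquired by deep neural networks. \emph{NeurIPS}, 2024. arXiv:2406.00048.
\bibitem{crgw} F. Cagnetta, A. Ravent\'os, S. Ganguli and M. Wyart. Deriving neural scaling laws from the statistics of natural language. \emph{ICML}, 2026. arXiv:2602.07488.
\bibitem{rhm} F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero and M. Wyart. How deep neural networks learn compositional data: the Random Hierarchy Model. \emph{Phys. Rev. X}, 14:031001, 2024.
\bibitem{cfsw} F. Cagnetta, A. Favero, A. Sclocchi and M. Wyart. Scaling laws and representation learning in simple hierarchical languages: transformers vs.\ convolutional architectures. 2025.
\bibitem{kfw} D. J. Korchinski, A. Favero and M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.
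\bibitem{mossel} E. Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.
\bibitem{malach} E. Malach and S. Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.
\bibitem{ren} Y. Ren, Y. Dandi, F. Krzakala and J. D. Lee. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem{allenzhu} Z. Allen-Zhu and Y. Li. Backward feature correction: how deep learning performs deep (hierarchical) learning. \emph{COLT}, 2023.
\bibitem{rwl} Y. Ren, Z. Wang and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
\bibitem{furman} Z. Furman, S. W\"aldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
\bibitem{cohen} N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. \emph{COLT}, 2016.
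\bibitem{shazeer} N. Shazeer et al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. \emph{ICLR}, 2017.
\bibitem{pereyra} G. Pereyra, G. Tucker, J. Chorowski, \L. Kaiser and G. Hinton. Regularizing neural networks by penalizing confident output distributions. arXiv:1701.06548, 2017.
\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.
\bibitem{moco} K. He, H. Fan, Y. Wu, S. Xie and R. Girshick. Momentum contrast for unsupervised visual representation learning. \emph{CVPR}, 2020.
\bibitem{rose} K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. \emph{Proc. IEEE}, 86, 1998.
\bibitem{clark} A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. \emph{JMLR}, 8, 2007.
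\bibitem{jin} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{J. ACM}, 68(2), 2021. arXiv:1902.04811.
\end{thebibliography}

\appendix

\section{Properties of stable points}\label{app:stable}

In Appendices~\ref{app:stable}--\ref{app:purity}, $\theta$ is a stable point. We write $\osc$ for the maximum of a function minus its minimum, and set $\zeta=H^{-10s}$. Regularity gives $v\le1/\kappa\le M$, and $m\le v^{s-1}$. The number of logits is $N\le H^{s^2}$. Each value of $-\log p_k$ lies in $[0,R]$ with $R=\log v+2L\Lambda$. Since $4^L\le d^2\le\sqrt M$, we have $4^LR\le M$ when $M_0(s)$ is large.

\subsection{From logits to probabilities}

Derivatives of $F$ are taken with respect to $\pi$. The gradient $g$ matters only up to an additive constant on each row.

\begin{lemma}\label{lem:kkt}
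\begin{enumerate}
\item[(i)] If $\pi_i>(1+3\lambda)\pi_{i'}$ within a row, then $g_i<g_{i'}$.
\item[(ii)] On a row of size $n$, every probability vector $\pi^*$ satisfies
\[
\langle g,\pi^*-\pi\rangle\ge\frac\lambda2\sum_i\frac{\pi_i^*}{\pi_i}-2\lambda n .
\]
\item[(iii)] If $D$ sums to zero on each row and $|D_i|\le24N\pi_i$ for all $i$, then $|\nabla F[D]|\le\zeta$ and $\nabla^2F[D,D]\ge-\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a row of size $n$, put $\nu=\langle g,\pi\rangle-\lambda n$. Then $\partial\Phi/\partial\theta_i=\pi_i(g_i-\nu)-\lambda$, so
\begin{equation}\label{eq:kkt}
\lambda(1-\lambda)\le\pi_i(g_i-\nu)\le\lambda(1+\lambda).
\end{equation}
This gives (i) and (ii). With $\xi=24N$, it also gives $|\nabla F[D]|\le2\lambda N\xi$.

Now move the logits along $x_i=D_i/\pi_i$. Within a row, the first derivative of $\pi_i$ is $D_i$ and the second is $\pi_i(x_i^2-\sum_{i'}\pi_{i'}x_{i'}^2)$. By~\eqref{eq:kkt}, the second derivative of $F$ is at most $\nabla^2F[D,D]+2\lambda N\xi^2$. That of the barrier is at most $\lambda N\xi^2$. By stability, their sum is at least $-\lambda N\xi^2$. Hence $\nabla^2F[D,D]\ge-4\lambda N\xi^2$, and $4\lambda N\xi^2\le2304H^{-7s^2}\le\zeta$.
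\end{proof}

\subsection{The signal received by a filter}

Define the \emph{cost} of a node $u$ in block $\bm U_r$ as $-\log p_r(Y|Z_r,\bm W_r)$ plus, for each strict ancestor $u'$ of $u$ in that block, at level $k'$,
\[
2MH\,\bar h_{k'}(Z_{u'})+\tfrac12\sqrt H\,\|K_{k'}(\cdot|\bm I_{u'})\|^2 .
\]
Let $Q_k(z|a)$ be the expected cost of a uniformly chosen level-$k$ node, given that its symbol is $a$ and its code is $z$.

Given the symbol and the code of a node, its cost is independent of its input. Moreover, the law of the input given the symbol is the same at every position. Differentiating~\eqref{eq:objective} therefore gives, up to a constant on each row,
\begin{equation}\label{eq:gradient}
\frac{\partial F}{\partial K_k(z|\bm i)}
=n_k\PP_k(\bm i)\Big[\sqrt H\,K_k(z|\bm i)+2MH\,\bar h_k(z)+\sum_a\PP_k(a|\bm i)\,Q_k(z|a)\Big].
\end{equation}
The next lemma holds at all levels, whether or not they have been learnt.

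\begin{lemma}\label{lem:balance}
For all $k,a,z,\bm i$,
\[
\osc Q_k(\cdot|a)\le M,\qquad \frac1{2H}\le\bar h_k(z)\le\frac3{2H},\qquad K_k(z|\bm i)\le\frac M{\sqrt H}.
\]
\end{lemma}

\begin{proof}
Let $R_k=4^{L-1-k}R$, so that $1\le R_k\le M/3$. It suffices to prove, by downward induction on $k$, that
\[
\osc Q_k(\cdot|a)\le R_k,\qquad 2MH\osc\bar h_k\le R_k,\qquad \sqrt H\,K_k\le3R_k .
\]
By the bounds at higher levels, the cost of a level-$k$ node varies by at most $R+\frac52\sum_{k'>k}R_{k'}\le R_k$. This proves the first bound.

If $\bar h_k(z)>(1+3\lambda)\bar h_k(z')$, some row with $\PP_k(\bm i)>0$ has $K_k(z|\bm i)>(1+3\lambda)K_k(z'|\bm i)$. Lemma~\ref{lem:kkt}(i) and~\eqref{eq:gradient} then give $2MH(\bar h_k(z)-\bar h_k(z'))\le R_k$. Otherwise this quantity is at most $6MH\lambda\le R_k$. This proves the second bound.

The same two cases within one row give $\sqrt H(K_k(z|\bm i)-K_k(z'|\bm i))\le2R_k$. If $\PP_k(\bm i)=0$, only the second case can occur. Taking $z'$ with $K_k(z'|\bm i)\le1/H$ proves the third bound.
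\end{proof}

\section{The readout}\label{app:readout}

Fix $k$. If $(\bm w,y)$ fits $a$, the probability of $\{A_k=a,\bm W_k=\bm w,Y=y\}$ is that of the resulting level-$(k+1)$ symbol, times a factor $p_0$. This factor is a power of $1/m$ that depends only on $k$. Hence
\begin{equation}\label{eq:flat}
\kappa p_0\le\PP\{A_k=a,\bm W_k=\bm w,Y=y\}\le p_0\quad\text{if $(\bm w,y)$ fits $a$},
\end{equation}
and the probability is zero otherwise.

\begin{lemma}\label{lem:readout}
Suppose that the stored copy parses up to level $k-1$. Then $\cL_k\le\cS(Y|Z_k,\bm W_k)+\zeta$, and every probability that parametrises $B_k$ is at least $1/(24N)$.
\end{lemma}

\begin{proof}
Let $r_z(\bm w,y)=p_0^{-1}\PP\{Z_k=z,\bm W_k=\bm w,Y=y\}\in[0,v]$. It vanishes unless $(\bm w,y)$ consists of level-$(k-1)$ constituents, and then depends only on their $s(s-1)$ symbols.

We define comparison weights $B^*[z]$ by decoding the stored hard codes into symbols. On a feature of level $k-1$, use $\log(r_z+\lambda^2)$. On a feature of a lower level, use $0$ if its last $s$ symbols form a rule, and $\log\lambda^2$ otherwise. All these weights lie in $[-\Lambda/2,\Lambda/2]$, so the corresponding probabilities $\pi^*_i$ are at least $1/4$.

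Let $\bm w$ have positive probability. In $(\bm w,y)$, an ungrammatical tuple can only end at the last position of a level, and the lowest such tuple is decoded correctly. Therefore
\[
r_z(\bm w,y)\le\exp\langle B^*[z],\phi_k(\bm w,y)\rangle\le r_z(\bm w,y)+2v\lambda^2 .
\]
By~\eqref{eq:flat}, there are at most $1/(\kappa p_0)$ such strings $\bm w$. Using $\log(1+x)\le x$, we get
\[
\cL_k(B^*)-\cS(Y|Z_k,\bm W_k)\le\EE\,\frac{2v^2\lambda^2}{\sum_yr_{Z_k}(\bm W_k,y)}\le\frac{2v^2\lambda^2H}{\kappa}\le\lambda .
\]

The loss $\cL_k$ is convex in $B_k$ and is at least $\cS(Y|Z_k,\bm W_k)$. Summing Lemma~\ref{lem:kkt}(ii) over the rows of $B_k$ gives
\[
\frac\lambda8\sum_i\frac1{\pi_i}-2\lambda N\le\cL_k(B^*)-\cL_k(B_k)\le\lambda .
\]
Both claims follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:landscape}}\label{app:purity}

Let $c_k(z|a)$ be the law of the code of a level-$k$ node given its symbol. It does not depend on the position. Label each code with a symbol $\hat a_k(z)$ that maximises $c_k(z|\cdot)$, and define the error
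\[
e_k=\max_a\sum_{z:\,\hat a_k(z)\ne a}c_k(z|a).
\]
At level $0$, the label is the token itself and $e_0=0$. We prove by induction on $k=1,\dots,j$ that
\begin{equation}\label{eq:recursion}
e_k\le2s\,e_{k-1}+H^2\zeta .
\end{equation}
Fix $k$ and put $\eta=s\,e_{k-1}$. The induction hypothesis gives $\eta\le(2s)^LH^2\zeta\le H^3\zeta$. Write $K_{\bm i}=K_k(\cdot|\bm i)$ and $\omega(a)=\PP_k\{A=a\}\ge1/M$.

\subsection{Synonymous inputs have similar, widely spread rows}

For an input $\bm i$, let $a(\bm i)=T_k(\hat a_{k-1}(i_1),\dots,\hat a_{k-1}(i_s))$. Call $\bm i$ \emph{valid} if $a(\bm i)\ne\bot$. A union bound gives
\begin{equation}\label{eq:inherited}
\PP_k\{a(\bm I)\ne b\mid A=b\}\le\eta\quad\text{for every }b.
\end{equation}
Every code $i$ of level $k-1$ satisfies $c_{k-1}(i|\hat a_{k-1}(i))\ge1/(2H)$. This is trivial for tokens, and follows from the lower bound on loads otherwise. So every valid input has
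\begin{equation}\label{eq:heavy}
\PP_k(\bm i)\ge\frac1{Mm(2H)^s}\ge H^{-2s},\qquad
\PP_k\{A\ne a(\bm i)\mid\bm i\}\le\eta H^{2s}\le H^{-13}.
\end{equation}

Let $\bm i,\bm i'$ be valid with $a(\bm i)=a(\bm i')$. Apply Lemma~\ref{lem:kkt}(ii) to each row, with the other row as $\pi^*$. Divide by the prefactors in~\eqref{eq:gradient} and add the two inequalities. The load terms cancel. The two posteriors differ by at most $4H^{-13}$ in $\ell_1$, and $\osc Q_k(\cdot|a)\le M$. Hence
\begin{equation}\label{eq:synonyms}
\sqrt H\,\|K_{\bm i}-K_{\bm i'}\|^2\le4\lambda H^{2s+1}+4MH^{-13},
\qquad\text{so}\qquad\|K_{\bm i}-K_{\bm i'}\|\le H^{-6}.
\end{equation}
With~\eqref{eq:inherited}, this gives $(1-\eta)(K_{\bm i}(z)-H^{-6})\le c_k(z|a(\bm i))\le M\bar h_k(z)$. Therefore
\begin{equation}\label{eq:spread}
K_{\bm i}(z)\le2M/H\quad\text{for every valid $\bm i$ and every $z$}.
\end{equation}

\subsection{A direction of negative curvature}

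Fix a code $z$ and let $a=\hat a_k(z)$. Define
\[
q_b=\PP_k\{Z=z,\,a(\bm I)=b\},\qquad
\rho=\rho_z=\sum_{b\in[v]\setminus\{a\}}q_b,\qquad
\eta_z=\PP_k\{Z=z,\,a(\bm I)\ne A\}.
\]
Thus $\rho_z$ measures the new errors at $z$, and $\eta_z$ the inherited ones. We have $\sum_z\eta_z\le\eta$ and $\rho\le3/(2H)$. Also $q_a\ge\omega(a)(c_k(z|a)-\eta)\ge1/(4MH)$, so $\rho/q_a\le6M$.

\paragraph{Perturbation of the filter.} Let $\psi(\bm i)=K_{\bm i}(z)$ on valid inputs with $a(\bm i)\ne a$. Let $\psi(\bm i)=-(\rho/q_a)K_{\bm i}(z)$ if $a(\bm i)=a$, and $\psi(\bm i)=0$ on invalid inputs. Then
\begin{equation}\label{eq:psi}
\EE_k\psi=0,\qquad\EE_k|\psi|=2\rho,\qquad|\psi|\le12M^2/H .
\end{equation}
We move $K_k$ along $D_{\bm i}=\psi(\bm i)(\bm 1_z-K_{\bm i})$, where $\bm 1_z$ is the indicator of $z$. Entrywise, $|D_{\bm i}|\le6MK_{\bm i}$. Dots will denote derivatives along $D$.

\paragraph{Perturbation of the readout.} Let $E$ be the direction that adds $1$ to the entries of $B_k[z]$ on those level-$(k-1)$ features whose decoded symbols do not fit $a$. Let $\mathcal E(\bm w)$ be the set of candidates whose score is raised. The true string is always decoded correctly, so $Y\in\mathcal E(\bm W_k)$ exactly when $(\bm W_k,Y)$ does not fit $a$.

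By Lemma~\ref{lem:readout}, Lemma~\ref{lem:kkt}(iii) applies to $E$, and to $D+\tau E$ for $0\le\tau\le1$. Thus
\begin{equation}\label{eq:second}
\nabla^2F[D,D]+2\tau\,\nabla^2F[D,E]+\tau^2\,\nabla^2F[E,E]\ge-\zeta .
\end{equation}
We bound the three terms in turn.

\paragraph{Filter term.} By~\eqref{eq:psi}, the confidence penalty at level $k$ contributes
\[
n_k\sqrt H\,\EE_k\|D_{\bm I}\|^2\le2d\sqrt H\,\EE_k\psi^2\le48dM^2\rho/\sqrt H .
\]
Since $\EE_k\psi=0$, we have $\dot{\bar h}_k=-\EE_k[\psi K_{\bm I}]$. Its norm is at most $2\rho\sqrt{2M/H}$ by~\eqref{eq:spread}. So load balancing at level $k$ contributes at most $16dM^2\rho^2$.

The other terms depend on $K_k$ only through $c_k$, which is linear in $K_k$ and satisfies $\|\dot c_k(\cdot|b)\|_1\le4M\rho$. Given the symbols, the level-$k$ codes are independent. Each expectation in these terms is thus multilinear in at most $d$ copies of $c_k$. With $\delta=4dM\rho$, the expectation of a quantity bounded by $1$ has first derivative at most $\delta$ and second derivative at most $\delta^2$ in absolute value.

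By Lemma~\ref{lem:balance}, the losses and the higher confidence penalties therefore contribute at most $2dM\delta^2$. For $k'>k$, the same lemma and the identity $\bar h_{k'}=\EE_{k'}K_{k'}(\cdot|\bm I)$ give
\[
\|\dot{\bar h}_{k'}\|_1\le\delta,\qquad
\|\dot{\bar h}_{k'}\|_\infty\le\frac{\delta M}{\sqrt H},\qquad
|\langle\bar h_{k'},\ddot{\bar h}_{k'}\rangle|\le\frac{3\delta^2}{2H}.
\]
So the higher load-balancing penalties contribute at most $3dM^2\sqrt H\,\delta^2$ in total. Using $\rho\le3/(2H)$ and $d^4\le M$, we conclude that
\begin{equation}\label{eq:DD}
\nabla^2F[D,D]\le M^6\rho/\sqrt H .
\end{equation}

\paragraph{Readout term.} For each symbol $b$, define the true and the predicted mass of the raised candidates, and their difference:
\[
J_b=\PP\{A_k=b,\,Y\in\mathcal E(\bm W_k)\},\qquad
\mu_b=\EE\big[\bm1_{A_k=b}\;p_k(\mathcal E(\bm W_k)|z,\bm W_k)\big],\qquad
G_b=J_b-\mu_b .
\]
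Note that $J_a=0$ and $|G_b|\le1$. Given $A_k$, the code $Z_k$ is independent of $(\bm W_k,Y)$. Hence
\begin{equation}\label{eq:first}
\nabla F[E]=-\sum_bc_k(z|b)\,G_b,\qquad|\nabla F[E]|\le\zeta .
\end{equation}
The second derivative of the cross-entropy along $E$ is the predicted variance of an indicator, which is at most its predicted mean. Therefore
\begin{equation}\label{eq:EE}
\nabla^2F[E,E]\le\sum_bc_k(z|b)\,\mu_b\le\sum_{b\ne a}c_k(z|b)+\zeta\le M(\rho+\eta_z)+\zeta .
\end{equation}

\paragraph{Mixed term.} We first show that minimal pairs imply
\begin{equation}\label{eq:G}
G_b\ge1/M-M^2\mu_a\qquad\text{for every }b\ne a .
\end{equation}
If $\bm W_k$ does not fit $a$, then $Y\in\mathcal E(\bm W_k)$ surely, so these contexts make a nonnegative contribution to $G_b$. The contexts that fit $a$ contribute at least $\kappa$ to $J_b$, by~\eqref{eq:pairs}. On these contexts,~\eqref{eq:flat} gives $\PP\{A_k=b,\bm W_k=\bm w\}\le(v/\kappa)\,\PP\{A_k=a,\bm W_k=\bm w\}$. They thus contribute at most $M^2\mu_a$ to $\mu_b$, which proves~\eqref{eq:G}.

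Differentiating~\eqref{eq:first} along $D$ gives $-\nabla^2F[D,E]=\sum_b\dot c_k(z|b)\,G_b$, where
\[
\dot c_k(z|b)=\frac1{\omega(b)}\,\EE_k\big[\PP_k(b|\bm I)\,\psi(\bm I)\,(1-K_{\bm I}(z))\big].
\]
Replace $\PP_k(b|\bm i)(1-K_{\bm i}(z))$ with the indicator of $a(\bm i)=b$. By~\eqref{eq:heavy},~\eqref{eq:spread} and~\eqref{eq:psi}, the error, summed over $b$, is at most $5M^2\rho/H$. Thus
\begin{equation}\label{eq:mixed}
-\nabla^2F[D,E]\ge\sum_{b\ne a}\frac{q_b}{\omega(b)}\,G_b+\frac{\rho\,\mu_a}{\omega(a)}-\frac{5M^2\rho}H .
\end{equation}

If $\mu_a\le1/(2M^3)$, the sum in~\eqref{eq:mixed} is at least $\rho/(2M)$ by~\eqref{eq:G}. Otherwise the middle term is at least $\rho/(2M^3)$, and the sum is nonnegative. To see the latter, note that $\sum_b|q_b/\omega(b)-c_k(z|b)|\le2M\eta$, while~\eqref{eq:first} gives
\[
\sum_{b\ne a}c_k(z|b)\,G_b\ge c_k(z|a)\,\mu_a-\zeta\ge\frac1{4M^3H}-\zeta\ge2M\eta .
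\]
In both cases,
\begin{equation}\label{eq:DE}
\nabla^2F[D,E]\le-\rho/(4M^3).
\end{equation}

\subsection{Closing the induction}

Insert~\eqref{eq:DD},~\eqref{eq:EE} and~\eqref{eq:DE} into~\eqref{eq:second}, with $\tau=H^{-1/4}=M^{-10}$:
\[
\frac{\tau\rho}{2M^3}\le\tau^2(M^6+M)\rho+\tau^2M\eta_z+2\zeta .
\]
The first term on the right is at most half of the left side. So $\rho_z\le4M^{-6}\eta_z+8M^{13}\zeta$, and summing over the $H$ codes gives
\begin{equation}\label{eq:fresh}
M\sum_z\rho_z\le\eta+H^2\zeta .
\end{equation}
By~\eqref{eq:inherited} and $\omega\ge1/M$, we have $e_k\le\eta+M\sum_z\rho_z$. This proves~\eqref{eq:recursion}.

\paragraph{Part (a).} By~\eqref{eq:heavy} and~\eqref{eq:fresh}, a valid row puts mass at most $H^{2s}\sum_z\rho_z\le H^{-13}$ on codes whose label differs from $a(\bm i)$. Its largest entry is at least $1/H$, so its hard code has label $a(\bm i)$. By induction on the level, the hard code of every constituent of level at most $j$ is labelled with its symbol.

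\paragraph{Part (b).} We have $\cS(Y|A_k,\bm W_k)=\cS_{k+1}$. Lemma~\ref{lem:readout} therefore gives $\cL_k\le\cS_{k+1}+\cS(A_k|Z_k)+\zeta$. The label of $Z_k$ differs from $A_k$ with probability at most $e_k\le H^3\zeta$. By Fano's inequality, $\cS(A_k|Z_k)+\zeta\le1/M$.

\paragraph{Part (c).} Fix a constituent. By the bound used in (a), all its sampled codes have the correct labels, except with probability $dH^{-13}$. Its activation is then within $2dH^{-13}$ in $\ell_1$ of a mixture of valid rows for its symbol. By~\eqref{eq:synonyms}, any two such rows are within $H^{-5}$ in $\ell_1$. \qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

We use the theorem of Jin et al.~\cite{jin} on perturbed SGD in the following form. Let $\Phi:\mathbb R^N\to[0,\infty)$ have $\Gamma$-Lipschitz gradient and Hessian, with $\Gamma\ge1$. Suppose that $\Phi(\theta_0)\le\Gamma$, and that unbiased gradient estimates of norm at most $\Gamma$ are available. For $\varepsilon,\varepsilon'\in(0,1)$, there are a learning rate and a Gaussian noise level such that, with probability at least $1-\varepsilon'$, SGD visits a point with
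\[
\|\nabla\Phi\|\le\varepsilon,\qquad\nabla^2\Phi\succeq-\sqrt{\Gamma\varepsilon}\,\mathrm{Id}
\]
within a number of steps polynomial in $N$, $\Gamma$, $1/\varepsilon$ and $\log(1/\varepsilon')$.

\paragraph{Smoothness.} On a pair of sentences, the estimate of $F$ is an expectation over at most $2d$ sampled codes. Their log-probability is a sum of at most $2d$ log-softmax terms, whose partial derivatives of orders one to three are bounded by absolute constants. The integrand and its first three derivatives are bounded by $M^{O(1)}$, because the output weights are bounded. The barrier is also a sum of log-softmax terms. So the derivative bounds hold with $\Gamma=M^{O(1)}$, where the exponents depend only on $s$.

The initial value of $\Phi$ is also $M^{O(1)}$. In the first epoch this follows from the bound on the logits. In later epochs it follows from~\eqref{eq:kkt}, which gives $\pi_i\ge M^{-O(1)}$.

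\paragraph{Stopping.} Choose $\varepsilon$ so that $\varepsilon\le\lambda^2/4$ and $\sqrt{\Gamma\varepsilon}\le\lambda/4$. At each iterate, estimate the gradient and the Hessian from a fresh batch. By Hoeffding's inequality, batches of size $M^{O(1)}$ make all the estimates accurate to $\lambda^2/4$ in norm, except with probability $1/(2LM)$. Stop when the estimated gradient has norm at most $\lambda^2/2$ and the estimated Hessian is at least $-(\lambda/2)\,\mathrm{Id}$. The test accepts the point guaranteed above, and every accepted point is stable.

With $\varepsilon'=1/(2LM)$, all $L-1$ epochs end at stable points with probability at least $1-1/M$, at a total cost of $M^{O(1)}$. The first stored copy parses up to level $0$. By Theorem~\ref{thm:landscape} and induction, the filters parse up to level $j$ after epoch $j$. The last epoch gives (a)--(c) with $j=L-1$.

\paragraph{Use of the distant tokens.} Take $k=L-1$ and a symbol $a$. If $\bm w$ fits $a$, then $\PP\{A_k=a|\bm w\}\ge\kappa/v^2$ by~\eqref{eq:flat}. Let $x(\bm w)$ be the probability, given $\bm w$, that $(\bm w,Y)$ does not fit $a$. The law of $Y$ given $(a,\bm w)$ gives this event probability zero. Its Kullback--Leibler divergence from the law of $Y$ given $\bm w$ is thus at least $-\log(1-x(\bm w))\ge x(\bm w)$. By~\eqref{eq:pairs},
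\[
\cS(Y|\bm W_k)-\cS_L\ge\frac\kappa{v^2}\sum_{\bm w\text{ fits }a}\PP\{\bm W_k=\bm w\}\,x(\bm w)\ge\frac{\kappa^2}{v^2}\ge\kappa^4 .
\]
A predictor that ignores $\bm U_{L-1}$ has loss at least $\cS(Y|\bm W_{L-1})$. This exceeds $\cS_L+1/M$ when $M\ge2\kappa^{-4}$. \qed

\section{Statistics of the RHM}\label{app:rhm}

In this appendix, $f_0\le f\le1-f_0$ and $v$ is large. The constant $c>0$ depends only on $s$ and $f_0$, and may change from line to line.

\subsection{Frequency of minimal pairs}

\begin{lemma}\label{lem:regular}
With probability at least $1-Le^{-cv}$, for every $2\le\ell\le L$, the grammar of the last $s^\ell$ tokens is $\kappa_\ell$-regular with $\kappa_\ell=(f/8)^\ell/(vm^4)$.
\end{lemma}

\begin{proof}
Generate each $T_k$ in two stages. First, independently for each tuple, assign any given symbol with probability $f/(2v)$, assign $\bot$ with probability $(1-f)/2$, and otherwise leave the tuple unassigned. By the Chernoff bound, no value exceeds its quota, except with probability $e^{-cv}$. Then complete the assignment uniformly, or resample it entirely if a quota was exceeded. The resulting law is invariant under permutations of the tuples, so it is uniform. It suffices to find the required configurations in the first stage. Each claim below fails with probability $e^{-cv}$ per level, after a union bound over polynomially many choices of symbols and positions.

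\emph{Marginals.} Fix a symbol and a position in its rules. Each lower symbol appears there independently, with probability at least $1-e^{-f/2}\ge f/4$. So at least $fv/8$ symbols appear. Next, fix any set of at least $fv/8$ symbols, a position, and a symbol $b$ one level lower. There are $v^{s-1}$ tuples with $b$ in that position, and each is a rule of a member of the set with probability at least $f^2/16$. So at least one is.

Since levels are independent, every symbol can produce every symbol at each of its grandchildren, with probability at least $m^{-2}$. Taking the set to be $[v]$ covers the children of the root. All marginals are therefore at least $1/(vm^2)$.

\emph{Keeping two candidates alive.} For $x\ne x'$, call a prefix $\bm u\in[v]^{s-1}$ \emph{good} if $T_k(\bm u,x)$ and $T_k(\bm u,x')$ are distinct symbols. In the first stage, the prefixes are good independently, with probability $(f/2)^2(1-1/v)$. So at least $fm/8$ of them are good.

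\emph{Separating two symbols.} Fix $x\ne x'$ and examine $v$ prefixes in turn, collecting pairs $(z,z')=(T_k(\bm u,x),T_k(\bm u,x'))$ in which no symbol is repeated. While fewer than $v/4$ pairs have been collected, a new one is found with probability at least $f^2/20$. We thus obtain at least $f^2v/40$ disjoint pairs.

Fix also $a\ne b$ and $\bm r\in[v]^{s-2}$. For each collected pair, independently and with probability $f^2(1-f)/8$, the first stage for $T_{k+1}$ makes $(b,\bm r,z)$ and $(a,\bm r,z')$ grammatical and $(a,\bm r,z)$ ungrammatical. So this happens for at least one pair.

\emph{Counting.} Start from two tokens $y\ne y'$. Choose good prefixes at levels $1,\dots,k-1$, in at least $(fm/8)^{k-1}$ ways. Complete each choice at levels $k$ and $k+1$ using the previous step. This specifies the $k+1$ rules above the last token, with $Y=y$ and $A_k=b$. Each such sequence of rules has probability at least $m^{-(k+1)}/(vm^2)$. On each of these disjoint events, $(\bm W_k,y')$ fits $a$ and $(\bm W_k,y)$ does not. The probability in~\eqref{eq:pairs} is therefore at least $(f/8)^{k-1}/(vm^4)$.
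\end{proof}

\subsection{Proof of Corollary~\ref{cor:rhm}}

For part (a), apply Theorem~\ref{thm:sgd} to the grammar of the last $t=s^\ell$ tokens, with $M=\lceil\max\{(vt)^4,2\kappa_\ell^{-4}\}\rceil$. By Lemma~\ref{lem:regular}, $M\le(vt)^{O(1)}$. Since $\bm W_{\ell-1}$ contains the last $s^{\ell-1}-1$ tokens of the context, the loss is below $\cS_{\ell-1}$.

For part (b), we bound the cost of truncating the context by counting candidates, as in~\cite{cw}. Let $\mathcal N_\ell$ be the event that the last $s^\ell-1$ context tokens have two grammatical completions with different level-$\ell$ symbols. Earlier tokens depend on the window only through its symbol, which is determined by the context outside $\mathcal N_\ell$. Hence $\cS_\ell-\cS_L\le\PP(\mathcal N_\ell)\log v$.

Average over the RHM and condition on the rules used above the last token. The maps $T_k$ remain independent, and each is uniform subject to containing one prescribed rule. Fix an incorrect last token. To end with a different level-$\ell$ symbol, it must produce at every level a grammatical tuple other than the true one. Given the lower levels, this has probability at most $(mv-1)/(v^s-1)\le f$. So the average of $\cS_\ell-\cS_L$ is at most $vf^\ell\log v$. By Markov's inequality and a union bound, with probability $1-O(1/v)$,
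\[
\cS_\ell-\cS_L\le v^3f^{\ell/2}\qquad\text{for all }\ell\le L.
\]

Given $P\ge v^C$, take $M=\lfloor P^{1/C(s)}\rfloor$ and $\ell=\min\{L,\lfloor c\log M\rfloor\}$. For $C$ large and $c$ small, we have $M\ge\max\{s^{4\ell},1/\kappa_\ell\}$, and $\ell\ge2$ once $v$ is large. Theorem~\ref{thm:sgd} gives a loss of at most $\cS_\ell+1/M$. Since either $\ell=L$ or $f^{\ell/2}$ is bounded by a constant times a fixed negative power of $M$, this is at most $\cS_L+v^4P^{-\alpha}$ for some $\alpha=\alpha(s,f_0)>0$. \qed

\end{document}
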